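# A Pathwise a Posteriori Error Bound for the Regenerative Truncation of an Aperiodic Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glynn and Zheng (2025) use Lyapunov functions to bound the weighted total variation distance between the stationary distribution of an irreducible positive recurrent Markov chain and that of a finite truncation. We extend their theorem from the stationary distribution to the entire trajectory. Under their hypotheses, and provided that the truncated chain is aperiodic, the two chains can be coupled so that one computable number bounds their expected weighted disagreement at every time. No rate of convergence is assumed. Suppose also that the original chain is aperiodic, that the Lyapunov functions outgrow the rewards they control, and that the Glynn–Zheng bound tends to zero as the truncation set exhausts an infinite state space. Then our bound can be made asymptotically half of theirs. If, in addition, the Lyapunov bounds are asymptotically exact, it can be made asymptotically equal to the true stationary error, which no coupling can beat.

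## 1. Introduction

Let $X=(X_n:n\ge0)$ be a Markov chain on a countable set $S$ with transition matrix $P$. We assume throughout that $X$ is irreducible and positive recurrent, and write $\pi$ for its stationary distribution. When $S$ is too large for numerical work, one can choose a finite set $A$ and a state $z\in A$, and redirect to $z$ every transition that would leave $A$. This gives a chain $\tilde X$ on $A$ with transition matrix
$$\tilde P(x,y)=P(x,y)+P(x,A^c)I(y=z)$$
and a unique stationary distribution $\tilde\pi$.

For a weight $r\ge0$, put $\|\nu\|_r=\sum_x|\nu(x)|r(x)$. The main theorem of Glynn and Zheng (2025) is an inequality $\|\pi-\tilde\pi\|_r\le B_{GZ}$, whose right side is computed from two Lyapunov functions and a few linear systems on $A$. It does not address transient probabilities, joint laws at several times, or sample averages.

The study of stationary truncation began with Seneta (1967), and Wolf (1980) proved that the above scheme converges. A priori error bounds were given by Tweedie (1998), Hervé and Ledoux (2014) and Masuyama (2015), among others. A posteriori bounds were given by Kuntz et al. (2019) and Infanger and Glynn (2022); see also the survey of Kuntz et al. (2021).

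For transient laws, Munsky and Khammash (2006) bound the error by the probability of having left $A$, which tends to one with time. Kalashnikov (1994) compares the marginal laws of regenerative processes uniformly in time. Medina-Aguayo et al. (2020, Theorem 9) obtain a time-uniform bound of order $(\log R)/R$ on the marginals of a $V$-uniformly ergodic chain restricted to $\{V\le R\}$. Johndrow and Mattingly (2017) couple whole trajectories, as we do. They assume a Doeblin condition and a perturbation that is small in every row, and truncations typically satisfy neither.

To describe our approach, put
$$d_r(x,y)=(r(x)+r(y))I(x\ne y).$$
This pseudometric is the usual transport cost for $\|\cdot\|_r$; see Hairer and Mattingly (2011). Every coupling of $X$ and $\tilde X$ started from $x\in A$ satisfies
$$\|\pi-\tilde\pi\|_r\ \le\ \sup_n\|P^n(x,\cdot)-\tilde P^n(x,\cdot)\|_r\ \le\ \sup_n E\,d_r(X_n,\tilde X_n),\tag{1}$$
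where the first inequality follows from Cesàro averaging and Fatou's lemma. Glynn and Zheng bound the smallest of these three quantities, and we bound the largest.

A cycle of $X$ that leaves $A$ puts $X$ out of step with $\tilde X$. We replace one cycle at a time and repair the resulting time lag with the maximal coupling of Griffeath (1975). The cost of the repair can be certified from finitely many iterates of $\tilde P$. Theorem 1 gives the resulting bound $B$, under the hypotheses of Glynn and Zheng and a computable test of the aperiodicity of $\tilde X$.

Theorems 2 and 3 concern an aperiodic $X$ on an infinite $S$, with $A\uparrow S$ and $B_{GZ}\to0$. There $B=O(B_{GZ})$. Under a growth condition on the Lyapunov functions, $B$ can be made asymptotically $B_{GZ}/2$. If the Lyapunov bounds are also asymptotically exact, then $B$ and all three terms of (1) can be made to agree to first order. Theorem 3 shows that, for rewards of any growth, $B$ is asymptotically optimal among bounds that use the same data. That theorem requires positive Lyapunov functions, exactly evaluated exit terms, and a Lyapunov function for time that tends to infinity. These comparisons are asymptotic. For a given $A$, the number $B$ can exceed $B_{GZ}$, and sometimes must.

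Section 2 contains the bounds and their proofs. Section 3 works out examples and shows why the extra hypotheses are needed.

## 2. The Pathwise Bounds

Fix a finite set $A\ne S$, a state $z\in A$, and $r:S\to[0,\infty)$. Let $e\equiv1$, $r_1=r$ and $r_2=e$. Measures are row vectors and functions are column vectors, restricted to $A$ when a product requires it. Inequalities, absolute values and maxima of vectors are entrywise. Put
$$\tau=\inf\{n\ge1:X_n=z\},\qquad T=\inf\{n\ge0:X_n\notin A\},$$
and for $x,y\in A$ let $q(x)=P(x,A^c)$ and $Q(x,y)=P(x,y)I(y\ne z)$. Then $Q^j(x,y)=P_x(X_j=y,\ j<\tau\wedge T)$. Hence $G=\sum_{j\geq 0}Q^j=(I-Q)^{-1}$ is finite, and $Gq(x)=P_x(T<\tau)$. Write
$$\alpha_j=Q^j(z,\cdot),\qquad \alpha=G(z,\cdot).$$
A $P$-chain stopped at $\tau\wedge T$, with its last state replaced by $z$, is a $\tilde P$-chain stopped on its return to $z$. Therefore $\tilde\pi=\alpha/\alpha e$.

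The following is the Lyapunov assumption of Infanger and Glynn (2022) and Glynn and Zheng (2025).

**Assumption 1.** There are a set $K$ with $z\in K\subseteq A$ and finite non-negative functions $g_i,h_i$ $(i=1,2)$ such that
$$\sum_{y\notin K}P(x,y)g_i(y)\le g_i(x)-r_i(x)\quad(x\notin K),\qquad \sum_{y\notin A}P(x,y)g_i(y)\le h_i(x)\quad(x\in A).$$

We call $h_i$ *exact* if the second inequality is an equality. Note that $g_i\ge r_i$ on $K^c$, so that $q\le h_2$. Let $T_K$ be the hitting time of $K$. Iterating the first inequality gives, for $y\notin K$ and $j\geq 0$,
$$f_i(y):=E_y\sum_{l<T_K}r_i(X_l)\le g_i(y),\qquad E_y[g_i(X_j);\,j<T_K]\le g_i(y).\tag{2}$$

Put $K'=K\setminus\{z\}$ and $\delta=1-\max_{K'}Gq$, where an empty maximum is zero. Like Glynn and Zheng, we assume from now on that Assumption 1 holds and that $\delta>0$. In our notation, the bound in their Theorem 2 is
$$B_{GZ}=2\left(\frac{\Delta_1}{\alpha e}+\tilde\pi r\,\frac{\Delta_2}{\alpha e+\Delta_2}\right),\qquad \Delta_i=\alpha h_i+\frac{\alpha q}{\delta}\max_{K'}G(r_i+h_i).\tag{3}$$

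**Remark 1.** Their printed formula omits the summand $h_i(z)$ of $\alpha h_i$. This summand can be taken to be zero when $q(z)=0$. It is needed when $q(z)>0$, as the second example in Section 3 shows, so we have restored it.

Choose $\epsilon,C\ge0$ such that $r\le\epsilon g_1+C$ on $K^c$. The choice $(\epsilon,C)=(1,0)$ is always available. Define
$$c_i=\max_{x\in K'}\frac{G(r_i+h_i)(x)}{1-Gq(x)},\qquad H_i=h_i+c_iq,\qquad p=\epsilon h_1+(C+c_1)q.$$
Let $F_i(y)=E_y\sum_{j<\tau}r_i(X_j)$ for $y\ne z$, and let $F_i(z)=0$. The first part of the next result slightly sharpens the excursion estimate of Glynn and Zheng. The second part controls a single instant of an excursion.

**Proposition 1.** *We have $F_i\le c_i$ on $K$ and $F_i\le g_i+c_i$ on $K^c$. For $x\in A$ and $l\ge1$,*
$$\sum_{y\notin A}P(x,y)F_i(y)\le H_i(x),\qquad E_x[r(X_l);\,T=1,\ l<\tau]\le p(x).\tag{4}$$

*Proof.* Define $F$ like $F_i$, with $r_i\wedge N$ in place of $r_i$. It is finite by positive recurrence. Put $c=\max_KF$. By (2) and the strong Markov property, $F\le g_i+c$ on $K^c$. Splitting the path at $T$ gives
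$$F(x)\le G(r_i+h_i)(x)+c\,Gq(x),\qquad x\in K'.$$
If $c>0$, the maximum is attained in $K'$, and this inequality at the maximizer gives $c\le c_i$. Letting $N\to\infty$ proves the bounds on $F_i$, and hence the first part of (4).

For $y\notin A$, distinguishing the cases $j<T_K$ and $j\ge T_K$ and using (2), we get
$$E_y[r(X_j);\,j<\tau]\le\epsilon g_1(y)+C+c_1.$$
Take $j=l-1$, multiply by $P(x,y)$ and sum over $y\notin A$. ∎

Let $v(\cdot)=E_z\sum_{T\le j<\tau}I(X_j\in\cdot)$. Then
$$vr_i=\sum_{x\in A}\alpha(x)\sum_{y\notin A}P(x,y)F_i(y)\le\alpha H_i\le\Delta_i.\tag{5}$$
The regenerative formula for $\pi$ reads $\pi=\pi(z)(\alpha+v)$, with $\pi(z)=1/(\alpha e+ve)$. In particular $\pi r<\infty$, and
$$\pi-\tilde\pi=\pi(z)\big(v-(ve)\tilde\pi\big).\tag{6}$$
It follows that
$$\|\pi-\tilde\pi\|_r\le\frac{\alpha H_1}{\alpha e}+\tilde\pi r\,\frac{\alpha H_2}{\alpha e+\alpha H_2}\le\frac{B_{GZ}}2.\tag{7}$$
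This gain of a factor two is elementary. For $K=\{z\}$, $r=e$ and $h_1=h_2$, it is already present to first order in Theorem 4.1 of Infanger and Glynn (2022). Our aim is to retain it along the whole trajectory.

We first estimate the cost of a time lag in the truncated chain. Let $\mu_j=\tilde P^j(z,\cdot)$ for $j\ge0$. All sequences are extended by zero to negative indices, and $\nabla\mu_j=\mu_j-\mu_{j-1}$. Fix an integer $m\ge0$, and define a row vector $\zeta$ and a number $\theta$ by
$$\zeta(x)=|\nabla\mu_{m+1}(x)|\,I(x\ne z),\qquad\theta=\zeta Ge.$$
If $z$ is aperiodic for $\tilde P$, then $\theta\to0$ as $m\to\infty$. When $\theta<1$, put
$$R=\frac{\zeta G+\theta\sum_{j=0}^m|\nabla\mu_j|}{1-\theta},\qquad W=\mu_m+R,\qquad M=\sum_{j=0}^{m-1}|\mu_j-\mu_m|.$$

**Proposition 2.** *If $\theta<1$, then $\sum_{j>m}|\nabla\mu_j|\le R$. Moreover, for every integer $D\ge0$,*
$$\sum_{j\ge0}(\mu_j-W)^+\le M,\qquad\sum_{j\ge0}|\mu_j-\mu_{j-D}|\le DW+2M.\tag{8}$$

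*Proof.* Let $x\in A\setminus\{z\}$. Decomposing at the first visit to $z$ and summing by parts gives
$$\tilde P^j(x,\cdot)=Q^j(x,\cdot)+\sum_{i=1}^j(Q^{i-1}e-Q^ie)(x)\,\mu_{j-i}=\mu_j+Q^j(x,\cdot)-\sum_{i=0}^jQ^ie(x)\,\nabla\mu_{j-i}.$$
Since $\nabla\mu_{m+1}$ has total mass zero,
$$\nabla\mu_{m+1+j}=\sum_{x\ne z}\nabla\mu_{m+1}(x)\big(\tilde P^j(x,\cdot)-\mu_j\big).$$
Thus $R_N=\sum_{j=0}^N|\nabla\mu_{m+1+j}|$ satisfies
$$R_N\le\zeta G+\theta\sum_{j=0}^N|\nabla\mu_j|\le\zeta G+\theta\sum_{j=0}^m|\nabla\mu_j|+\theta R_N,$$
and so $R_N\le R$. Consequently $\mu_j\le W$ for $j\ge m$, and the first part of (8) follows.

For the second part, write $\mu_j=\mu_j'+\mu_j''$ with $\mu_j'=\mu_{j\vee m}I(j\ge0)$. Then $\sum_j|\nabla\mu_j'|\le W$ and $\sum_j|\mu_j''|=M$. A shift by $D$ therefore changes the first sequence by at most $DW$ in total, and the second by at most $2M$. ∎

We next construct the coupling. For a weight $w:S\to[0,\infty)$, $y\in A$ and $l\ge1$, put
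$$\phi_l(y)=E_y[w(X_l);\,T=1,\ l<\tau],\qquad\psi_l(y)=E_y\big[\|\mu_{l-1}-\mu_{l-\tau}\|_w;\,T=1\big],$$
and let $s_n=\sum_{l=1}^nQ^{n-l}(\phi_l+\psi_l)$. Here $\phi$ accounts for the excursion itself, and $\psi$ for the lag that it causes.

**Proposition 3.** *For each $x\in A$, there is a coupling of $X$ and $\tilde X$ with $X_0=\tilde X_0=x$ such that, for all $w\ge0$ and $n\ge0$,*
$$E\,d_w(X_n,\tilde X_n)\le s_n(x)+\sum_{k=1}^nP^k(x,z)\,s_{n-k}(z).\tag{9}$$

*Proof.* We use the maximal coupling theorem (Griffeath 1975; see Thorisson 2000). It states that two copies of a countable Markov chain with arbitrary initial laws can be coupled so that, at every time simultaneously, the probability of disagreement is half the $\|\cdot\|_e$-distance between their marginal laws. The probability that both copies are at a given state is then the minimum of the two marginal probabilities. Hence the expected $d_w$-distance equals the $\|\cdot\|_w$-distance of the marginals, for every $w$.

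Apply this to $\tilde P$ with initial laws $\mu_D$ and $\mu_0$. Prefix the first copy with $D$ states, drawn from the conditional law of $(\tilde X_0,\dots,\tilde X_{D-1})$ given $\tilde X_0=z$ and $\tilde X_D$. This yields two $\tilde P$-chains $Y,Y'$ started at $z$, with
$$E\,d_w(Y_{D+j},Y_j')=\|\mu_{D+j}-\mu_j\|_w,\qquad j\ge0.\tag{10}$$

Let $Z$ be a $P$-chain started at $x$. Put $\tau_0=0$, and $\tau_k=\inf\{n\ge k:Z_n=z\}$ for $k\ge1$. Let $\mathcal L_k$ be the law of the path that follows $Z$ until $\tau_k$ and moves according to $\tilde P$ afterwards. In particular, $\mathcal L_0$ is the law of $\tilde X$.

We couple $\mathcal L_k$ with $\mathcal L_{k+1}$. If $\tau_k=k$ and $Z$ leaves $A$ between times $k$ and $\tau_{k+1}$, let $\sigma$ be the first such exit time. Otherwise let $\sigma=\tau_{k+1}$. Given $Z$, draw $(Y,Y')$ as in (10) with $D=\tau_{k+1}-\sigma$, and form the paths
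$$(Z_0,\dots,Z_{\sigma-1},Y_0,Y_1,\dots),\qquad(Z_0,\dots,Z_{\tau_{k+1}-1},Y_0',Y_1',\dots).$$
Each of $Y,Y'$ separately is independent of $Z$, because its conditional law does not depend on $D$. So the second path has law $\mathcal L_{k+1}$. The first has law $\mathcal L_k$. Indeed, if $\tau_k>k$ then $\sigma=\tau_{k+1}=\tau_k$, while if $\tau_k=k$ then the cycle starting at time $k$ has been converted into a $\tilde P$-cycle.

The two paths agree at times $0,\dots,k$, and they agree forever if $D=0$. Given $Z$, their expected $d_w$-distance at time $n$ is at most
$$w(Z_n)I(\sigma\le n<\tau_{k+1})+\|\mu_{n-\sigma}-\mu_{n-\tau_{k+1}}\|_w.$$
For $n\ge\tau_{k+1}$ this is (10), and for $\sigma\le n<\tau_{k+1}$ the last term equals $\mu_{n-\sigma}w$. Now take expectations, decomposing according to the time and state just before the exit. The result is $s_n(x)$ for $k=0$, and $P^k(x,z)s_{n-k}(z)$ for $1\le k\le n$.

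Using regular conditional distributions on the Polish space of paths, we glue these couplings into a sequence of paths $X^{(0)},X^{(1)},\dots$ in which each consecutive pair has the joint law just constructed. The value $X_n^{(k)}$ is the same for all $k\ge n$. Put $X_n=X_n^{(n)}$ and $\tilde X=X^{(0)}$. Then $(X_0,\dots,X_n)$ is the initial segment of $X^{(n)}$, so $X$ is a $P$-chain. Finally, (9) follows from the triangle inequality
$$d_w(X_n,\tilde X_n)\le\sum_{k<n}d_w\big(X_n^{(k)},X_n^{(k+1)}\big).\qquad∎$$

It remains to make (9) computable. Assume that $\theta<1$. Put $u_k=P^k(z,z)$ and $\tilde u_k=\mu_k(z)$. Decomposing at the last visit to $z$ gives
$$\mu_n=\sum_{k=0}^n\tilde u_k\alpha_{n-k}\le\alpha,\qquad\lambda_n:=\sum_{k=0}^nu_k\alpha_{n-k}\le P^n(z,\cdot).\tag{11}$$
Let $\mu^*=\sup_n\mu_n$, and let $\bar\mu$ be any row vector with $\mu^*\le\bar\mu\le\alpha$. By Proposition 2, one computable choice is $\min\{\alpha,\max(\mu_0,\dots,\mu_m,W)\}$, and it converges to $\mu^*$ as $m\to\infty$. For $x=z$, the right side of (9) is
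$$\mathcal E_n=\sum_{k=0}^nu_ks_{n-k}(z)=\sum_{l=1}^n\lambda_{n-l}(\phi_l+\psi_l).\tag{12}$$
By (4), $E_y[\tau-1;\,T=1]\le H_2(y)$. Applying (8) with $D=\tau-1$, and using $|\mu_i-\mu_j|\le\bar\mu$, we obtain
$$\sum_l\psi_l\le(Ww)H_2+2(Mw)q,\qquad\psi_l\le(\bar\mu w)q.\tag{13}$$
For $w=r$ and $w=I_{\{z\}}$, the first of these bounds becomes, respectively,
$$J=(Wr)H_2+2(Mr)q,\qquad J_0=W(z)H_2+2M(z)q.$$

The unknown sequence $u$ can be controlled by (12) itself. Let $\omega^*=\sup_n|u_n-\tilde u_n|\le1$, so that $|\lambda_n-\mu_n|\le\omega^*\alpha$. For $w=I_{\{z\}}$ we have $\phi_l=0$ and $|u_n-\tilde u_n|\le E\,d_w(X_n,\tilde X_n)$. Hence $\omega^*\le(\bar\mu+\omega^*\alpha)J_0$. Define
$$\omega=\min\left\{1,\frac{\bar\mu J_0}{1-\alpha J_0}\right\}\ \text{ if }\alpha J_0<1,\qquad\omega=1\ \text{ otherwise}.$$
Then $\omega^*\le\omega$, and therefore
$$|\lambda_n-\mu_n|\le\omega\alpha,\qquad n\ge0.\tag{14}$$

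Next, let $\chi_l$ be non-negative column vectors with $\sum_l\chi_l\le H$ and $\chi_l\le H'$ for all $l$. We claim that
$$\sum_l\mu_{n-l}\chi_l\le\Lambda(H,H'):=\min\big\{\bar\mu H,\ W(z)\,\alpha H+M(z)\,\alpha H'\big\}.\tag{15}$$
The first bound is immediate. For the second, use (11) to write the left side as $\sum_k\tilde u_k\rho_{n-k}$, where $\rho_j=\sum_l\alpha_{j-l}\chi_l$. We have $\sum_j\rho_j\le\alpha H$ and $\rho_j\le\alpha H'$. Now use $\tilde u_k\le W(z)+(\tilde u_k-W(z))^+$ and (8).

Take $w=r$. By (4), $\sum_l\phi_l\le H_1$ and $\phi_l\le p$. Thus (12)–(15) give $\mathcal E_n\le B$ for all $n$, where
$$B=\Lambda(H_1,p)+\Lambda\big(J,(\bar\mu r)q\big)+\omega\,\alpha(H_1+J).\tag{16}$$
For $x\ne z$, the sum in (9) equals $\sum_jP_x(\tau=j)\mathcal E_{n-j}\le B$, and $s_n\le G(p+(\bar\mu r)q)$. Accordingly, put
$$B(z)=B,\qquad B(x)=B+G\big(p+(\bar\mu r)q\big)(x)\quad(x\ne z).$$

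To pass to equilibrium, average the laws of the first $N$ time shifts of the coupling started at $z$. The two marginals converge to the laws of the stationary chains, so these averages are tight. Any weak limit point is a shift-invariant coupling of the stationary chains. Since $d_r$ is non-negative, Fatou's lemma bounds its expectation under the limit by
$$\lim_{N\to\infty}\frac1N\sum_{n<N}\mathcal E_n=\pi(z)\sum_js_j(z)\le\pi(z)\,\alpha(H_1+J)\le\tilde\pi(H_1+J).$$
This is at most $B$. Indeed, $\tilde\pi$ is the Cesàro limit of $\mu_n$, so $\bar\mu\ge\tilde\pi$ and $W(z)\alpha\ge\tilde\pi(z)\alpha=\tilde\pi$. We have proved our main result.

**Theorem 1.** *Suppose that Assumption 1 holds and $\delta>0$. Then $\|\pi-\tilde\pi\|_r\le B_{GZ}/2$. Suppose also that $\theta<1$, which holds for all large $m$ if $z$ is aperiodic for $\tilde P$. Then:*

*(i) For each $x\in A$, there is a coupling of $X$ and $\tilde X$, both started at $x$, with*
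$$\sup_{n\ge0}E\big[(r(X_n)+r(\tilde X_n))\,I(X_n\ne\tilde X_n)\big]\le B(x).$$

*(ii) The stationary versions of $X$ and $\tilde X$ have a jointly stationary coupling with*
$$E\,d_r(X_0,\tilde X_0)\le\tilde\pi(H_1+J)\le B.$$

**Remark 2.** For $|f|\le r$, part (i) gives $|E_xf(X_n)-E_xf(\tilde X_n)|\le B(x)$ for every $n$. It also gives, for every $N\geq 1$,
$$E\Big|\frac1N\sum_{n<N}f(X_n)-\frac1N\sum_{n<N}f(\tilde X_n)\Big|\le B(x).$$
If $r\ge e$, the probabilities of any event involving $k$ time points differ by at most $kB(x)/2$, however those times are spaced.

**Remark 3.** Beyond the linear systems used for $B_{GZ}$, computing $B$ takes $m+1$ multiplications by $\tilde P$ and one solve, for $\zeta G$. One further solve gives $B(x)$ for all $x$. The coupling is in general not Markovian, and it need not be constructed in order to evaluate the bound.

We now ask how sharp Theorem 1 is when the truncation set is large.

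**Assumption 2.** The set $S$ is infinite, $X$ is aperiodic, and $r\not\equiv0$. With $z,K,g_1,g_2$ fixed, $A$ runs through finite sets increasing to $S$, each satisfying Assumption 1 with its own $h_1,h_2$. Along this sequence, $B_{GZ}\to0$.

The condition $\delta>0$ is automatic for large $A$. Asymptotic notation below refers to $A\uparrow S$ with $m,\epsilon,C$ fixed. Since $\alpha\uparrow\pi/\pi(z)$ and $\pi r>0$, Assumption 2 and (3) give $\Delta_1,\Delta_2\to0$ and
$$B_{GZ}\sim2b,\qquad b:=\pi(z)\big(\Delta_1+(\pi r)\Delta_2\big).\tag{17}$$

The next proof uses Wiener's lemma, which entered renewal theory with Erdős et al. (1949). It also uses the continuous dependence of renewal quantities on the lifetime law in a Banach algebra, a viewpoint developed by Grübel (1989).

**Proposition 4.** *Let Assumption 2 hold and let $\gamma>0$. For every sufficiently large fixed $m$, all sufficiently large $A$ satisfy*
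$$\theta<1,\qquad W(z)\le(1+\gamma)\pi(z),\qquad Wr\le(1+\gamma)\pi r.$$

*Proof.* Let $\alpha_j^\infty=P_z(X_j\in\cdot,\ j<\tau)$. Then $\alpha_j\uparrow\alpha_j^\infty$, and $\sum_j\alpha_j^\infty w=\pi w/\pi(z)<\infty$ for $w=e,r$. Applying (11) to $e$ shows that $\nabla\tilde u$ is the convolution inverse of $(\alpha_je)$. In the same way, $\nabla u$ is the convolution inverse of $(\alpha_j^\infty e)$.

The series $\sum_j(\alpha_j^\infty e)t^j$ equals $(1-E_zt^\tau)/(1-t)$ for $t\ne1$, and $E_z\tau$ for $t=1$. By aperiodicity, it has no zero with $|t|\le1$. Wiener's lemma states that a summable sequence with this property is invertible in the Banach algebra $\ell^1(\mathbb Z_+)$. In that algebra the invertible elements form an open set, on which inversion is continuous. Since $(\alpha_je)\to(\alpha_j^\infty e)$ in $\ell^1$, we conclude that $\nabla\tilde u\to\nabla u$ in $\ell^1$.

By (11), $\nabla\mu_n=\sum_k\nabla\tilde u_k\,\alpha_{n-k}$. For $w=e,r$, it follows that $\sum_n\|\nabla\mu_n\|_w$ is bounded for large $A$. Since $\alpha_iG=\sum_{j\ge i}\alpha_j$, it also follows that
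$$\limsup_{A\uparrow S}\zeta Gw\le\sum_{k=0}^{m+1}|\nabla u_k|\sum_{j\ge m+1-k}\alpha_j^\infty w.$$
The right side tends to zero as $m\to\infty$, by dominated convergence. Hence
$$\lim_{m\to\infty}\limsup_{A\uparrow S}\,(\theta+Re+Rr)=0.$$

Finally, let $w=r$ or $w=I_{\{z\}}$. For fixed $m$, we have $\mu_mw\to\sum_{j\le m}u_{m-j}\,\alpha_j^\infty w$. This limit tends to $\pi w$ as $m\to\infty$, because $u_k\to\pi(z)$. ∎

Fix $\gamma\in(0,1)$ and an $m$ as in Proposition 4. We have $M(z)\le m$, $Mr\le m\,\alpha r$ and $\bar\mu r\le\alpha r$, all of which are bounded. Also $\alpha q\le\Delta_2$. Hence $\alpha J$ and $\alpha J_0$ are $O(\Delta_2)$, and
$$\omega\to0,\qquad B\le(1+\omega)\,\alpha(H_1+J)=O(b).\tag{18}$$
For fixed $x\ne z$, let $\beta_x$ be the $P_z$-probability of visiting $x$ before $\tau\wedge T$. It increases to a positive limit, and the strong Markov property gives $G(x,\cdot)\le\alpha/\beta_x$. Applying this to the finitely many $x\in K'$ yields
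$$\delta\to1,\qquad c_i=O(1),\qquad\Delta_i=\alpha h_i+O(\alpha q).\tag{19}$$

To identify the constant in (18), consider the growth condition
$$g_2(y)\to\infty,\qquad\sup_{y\notin K}\big(r(y)-\epsilon g_1(y)\big)<\infty\ \text{ for every }\epsilon>0,\tag{20}$$
where limits in $y$ are taken as $y$ leaves every finite set. The second requirement holds if $r$ is bounded or if $r=o(g_1)$. The polynomial functions in both examples of Glynn and Zheng satisfy (20).

The condition $g_2\to\infty$ alone gives $\alpha q=o(\alpha h_2)=o(b)$. Using the second expression in the minimum for $\Lambda(J,(\bar\mu r)q)$, we get
$$B\le\Lambda(H_1,p)+(1+\gamma)^2\pi(z)(\pi r)\Delta_2+o(b).\tag{21}$$
In the same way,
$$\Lambda(H_1,p)\le\big((1+\gamma)\pi(z)+m\epsilon\big)\Delta_1+o(b),\qquad B(x)-B\le\epsilon\Delta_1/\beta_x+o(b)\quad(x\neq z).$$
Under (20), we may choose $\epsilon$ as small as we like after fixing $m$ and $x$, and then choose $C$. This gives
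$$B(x)\le\big((1+\gamma)^2+o(1)\big)b.\tag{22}$$

Suppose in addition that the Lyapunov bounds are asymptotically exact, in the sense that
$$h_i\text{ is exact and }f_i(y)\ge(1-o(1))\,g_i(y),\qquad i=1,2.\tag{23}$$
Since $F_i\ge f_i$, relations (5) and (19) give $vr_i=\Delta_i-o(b)$. Let $L\subset S$ be finite. Testing (6) against $rI_{L^c}-rI_L$ gives
$$\frac{\|\pi-\tilde\pi\|_r}{\pi(z)}\ge vr+(ve)\,\tilde\pi r-2v(rI_L)-2(ve)\,\tilde\pi(rI_{L^c}).$$
Conditioning on the first visit to $L$ at or after time $T$ shows that $v(rI_L)\le(\alpha q)\max_LF_1=o(b)$. Moreover $ve=O(b)$, and $\tilde\pi(rI_{L^c})\to\pi(rI_{L^c})$, which is arbitrarily small for large $L$. Therefore $\|\pi-\tilde\pi\|_r\ge(1-o(1))b$. Combining this with (7), (17), (18) and (22) proves the following theorem.

**Theorem 2.** *Let Assumption 2 hold, and fix $x\in S$ and $\eta>0$.*

*(a) For every sufficiently large fixed $m$, Theorem 1 applies for all large $A$, and $B=O(B_{GZ})$.*

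*(b) If (20) holds, there are $m,\epsilon,C$, not depending on $A$, such that for all large $A$,*
$$B(x)\le\big(\tfrac12+\eta\big)B_{GZ}.$$

*(c) If (20) and (23) hold, then $B_{GZ}\sim2\|\pi-\tilde\pi\|_r$, and there are $m,\epsilon,C$, not depending on $A$, such that for all large $A$,*
$$B(x)\le(1+\eta)\|\pi-\tilde\pi\|_r.$$

Theorem 2 has a consequence in which no Lyapunov function appears. Let $\mathcal D$ be the infimum of $\sup_nP(X_n\ne\tilde X_n)$ over all couplings started at $z$. Let $\bar d$ be the distance of Ornstein (1973), which is the infimum of $P(X_0\ne\tilde X_0)$ over all jointly stationary couplings.

**Corollary 1.** *Let $X$ be irreducible, aperiodic and positive recurrent on an infinite $S$, and let $A\uparrow S$. Then $\mathcal D$ and $\bar d$ are $O(\|\pi-\tilde\pi\|_e)$. If $E_y\tau\to\infty$, then*
$$\mathcal D\sim\bar d\sim\tfrac12\|\pi-\tilde\pi\|_e.$$

*Proof.* Both quantities are at least $\frac12\|\pi-\tilde\pi\|_e$. Take $r=e$, $K=\{z\}$, $g_1=g_2=F_2$ and exact $h_i$. Then $\Delta_1=\Delta_2=ve\to0$, so Assumption 2 and (23) hold. Theorem 2(a) gives $B=O(ve)$, while (6) gives $|\pi(z)-\tilde\pi(z)|=\pi(z)\tilde\pi(z)\,ve$. This proves the first assertion. If $E_y\tau\to\infty$, then (20) holds and Theorem 2(c) applies. ∎

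The condition $E_y\tau\to\infty$ holds, for example, whenever each state has only finitely many predecessors.

We finish with rewards of arbitrary growth and Lyapunov functions that need not be accurate. Take $(\epsilon,C)=(1,0)$ and $\bar\mu=\mu^*$. For given $m$, the number $B$ then depends only on the *data* used by $B_{GZ}$, namely $z,K,A,h_1,h_2$ and the restrictions of $P$ and $r$ to $A$.

Let Assumption 2 hold with exact $h_i$, with $g_1>0$ on $K^c$, and with $g_2\to\infty$. Keep $\gamma$ and $m$ as above, and put
$$b^*=\mu^*h_1+\pi(z)(\pi r)\,\alpha h_2.$$
Since $\pi(z)\alpha\le\mu^*\le\alpha$, (19) gives $b\le(1+o(1))b^*$ and $\Lambda(H_1,p)\le\mu^*h_1+o(b)$. So (21) yields
$$B\le\big((1+\gamma)^2+o(1)\big)b^*.\tag{24}$$

We construct a chain with the same data whose error nearly reaches $b^*$. Take $A$ so large that $\theta<1$ and $\ell(x)=h_2(x)/q(x)>2$ whenever $q(x)>0$. For each $x$ with $q(x)>0$, choose $k(x)$ with $\mu_{k(x)}(x)\ge(1-\gamma)\mu^*(x)$. Fix $n>\max_xk(x)$ and $0<\xi<1/2$. Let $P'$ and $r'$ agree with $P$ and $r$ on $A$, and replace an exit from $x$ by one of two excursions.

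- With conditional probability $1-\xi$, the chain enters a new state, stays there for a geometric time of mean $\ell(x)-1$, and then jumps to $z$.
- With conditional probability $\xi$, it traverses a deterministic path of $n-k(x)$ new states, and then jumps to a uniformly chosen point of $A$.

The last state of the deterministic path has reward $(1-\gamma)h_1(x)/(\xi q(x))$. All other new states have reward zero. Since $\alpha q>0$, the finite chain $P'$ is irreducible, and its self-loops make it aperiodic.

Let $g_1'$ and $g_2'$ be the expected reward and time accumulated by $P'$ before hitting $K$. They satisfy the drift conditions with equality. Each excursion has expected reward and length bounded uniformly in $\xi$, and ends at $z$ with probability at least $1/2$. The motion within $A$ does not depend on $\xi$. Hence $g_i'$ stays bounded on $A\setminus K$ as $\xi\to0$, and for $q(x)>0$,
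$$\sum_{y\notin A}P'(x,y)g_1'(y)=(1-\gamma)h_1(x)+O(\xi),\qquad\sum_{y\notin A}P'(x,y)g_2'(y)=h_2(x)-q(x)+O(\xi).$$
Here $h_1(x)>0$, so for small $\xi$ the new model satisfies Assumption 1 with the same data. In particular, (11) and (14) apply to it with the same $\omega$. The last states of the deterministic paths therefore contribute to $\|(P')^n(z,\cdot)-\mu_n\|_{r'}$ the amount
$$(1-\gamma)\sum_{x:\,q(x)>0}(P')^{k(x)}(z,x)\,h_1(x)\ \ge\ (1-\gamma)^2\mu^*h_1-\omega\,\alpha h_1.$$

Now consider the contribution of the states in $A$. When $\xi=0$, the cycles from $z$ are aperiodic, have mean length $\alpha e+\alpha(h_2-q)$, and have mean occupation $\alpha$ on $A$. Also $\mu_n\to\tilde\pi$, by Proposition 2. So as $\xi\to0$ and then $n\to\infty$, this contribution tends to
$$\tilde\pi r\,\frac{\alpha(h_2-q)}{\alpha e+\alpha(h_2-q)}\ \sim\ \pi(z)(\pi r)\,\alpha h_2.$$
Choosing first $n$ large and then $\xi$ small, we obtain an error of at least $((1-\gamma)^2-o(1))b^*$. As $\gamma$ was arbitrary, comparison with (24) gives our last theorem.

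**Theorem 3.** *Let Assumption 2 hold with exact $h_1,h_2$, with $g_1>0$ on $K^c$, and with $g_2\to\infty$. Take $(\epsilon,C)=(1,0)$ and $\bar\mu=\mu^*$. For each $\eta>0$, there is an $m$ with the following property. For every large $A$, some finite irreducible aperiodic chain $P'$ and reward $r'\ge0$ satisfy Assumption 1 with the same data, and*
$$\sup_n\|(P')^n(z,\cdot)-\tilde P^n(z,\cdot)\|_{r'}\ge(1-\eta)B.$$

Thus no time-uniform bound based on these data can improve on $B$ to first order, even if it is required to control only the one-dimensional marginals.

## 3. Examples

The examples are solved analytically, and we report no numerical experiments. In each of them $S=\{0,1,\dots\}$, $K=\{z\}=\{0\}$ and $A=\{0,\dots,a-1\}$. We take $g_i=F_i$ and exact $h_i$.

**1. Random walk.** Let $P(x,x+1)=1/3$ and $P(x,(x-1)^+)=2/3$. Then $\pi(0)=1/2$, and the gambler's ruin formula gives $\alpha q=1/(3(2^a-1))$. We have $F_2(y)=3y$, and for $r(y)=y$ we have $F_1(y)=(3y^2+9y)/2$. Since $\Delta_i=F_i(a)\,\alpha q$, Theorem 2 gives the following asymptotic values as $a\to\infty$.

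| Weight | Stationary error | $B_{GZ}$ (equilibrium only) | $\inf_{m,\epsilon,C}B$ (all times, pathwise) |
|---|---|---|---|
| $r(y)=1$ | $a2^{-a}$ | $2a2^{-a}$ | $a2^{-a}$ |
| $r(y)=y$ | $a^22^{-a}/4$ | $a^22^{-a}/2$ | $a^22^{-a}/4$ |

For comparison, $V(y)=t^y$ is a geometric drift function for $1<t<2$. With this choice, the bound of Medina-Aguayo et al. (2020) on the unweighted marginal error has order $at^{-a}$, which is exponentially larger.

**2. Heavy tails.** Let $P(0,y)=\nu_y>0$ for $y\ge0$, with $\sum_yy\nu_y<\infty$, and let $P(y,y-1)=1$ for $y\ge1$. Then $E_y\tau=y$ for $y\geq 1$, and the proof of Corollary 1 gives
$$\mathcal D\sim\bar d\sim\pi(0)\sum_{y\ge a}y\nu_y.$$
If $\nu_y\sim c/(y\log y)^2$, this is asymptotic to $c\,\pi(0)/\log a$. Our bound is thus exact to first order even though, from $0$, the return time has no finite moment of order greater than one. All exits from $A$ occur at $z$, so (3) would be zero without the summand discussed in Remark 1.

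**3. A rapidly growing reward.** In the preceding chain, let $\nu_y$ be proportional to $\kappa^y/(y!)^2$, with $\kappa$ so large that $\pi(0)<1/2$. Take $r(y)=y!$. Then $F_1\sim r$, so the second part of (20) fails. We have $\Delta_2=o(\Delta_1)$, and hence $B_{GZ}\sim2\pi(0)\Delta_1$. The error at time one is at least $\sum_{y\ge a}\nu_y\,y!\sim\Delta_1$, which exceeds $B_{GZ}$ for large $a$. On the other hand, (18) gives $B\le(1+o(1))\Delta_1$. So $B$ is again exact to first order, and it is necessarily larger than $B_{GZ}$.

**4. Fast returns.** Let $P(0,y)=\nu_y>0$ for $y\ge0$, and $P(y,0)=1$ for $y\ge1$. The unweighted error at time one is $2q(0)$, while (6) gives $\|\pi-\tilde\pi\|_e=2\pi(0)q(0)$. Hence the condition $E_y\tau\to\infty$ cannot be dropped from the second assertion of Corollary 1.

**5. Periodicity.** Change the first example by setting $P(0,1)=1$, which gives the random walk used by Glynn and Zheng. For odd $a\ge3$, the truncated chain has cycles of lengths $2$ and $a$, so $\mu_n$ converges. The mass that $P^n(0,\cdot)$ gives to the even states alternates between one and zero. Consequently $\sup_n\|P^n(0,\cdot)-\mu_n\|_e\ge1$, although $\|\pi-\tilde\pi\|_e\to0$. Aperiodicity therefore cannot be dropped from Theorem 2. The equilibrium bound (7) remains valid without it.

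## References

Erdős P, Feller W, Pollard H (1949) A property of power series with positive coefficients. *Bulletin of the American Mathematical Society* 55:201–204.

Glynn PW, Zheng Z (2025) A regeneration-based a posteriori error bound for a Markov chain stationary distribution truncation algorithm. arXiv:2505.03157.

Griffeath D (1975) A maximal coupling for Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 31:95–106.

Grübel R (1989) Stochastic models as functionals: Some remarks on the renewal case. *Journal of Applied Probability* 26:296–303.

Hairer M, Mattingly JC (2011) Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI* (Birkhäuser), 109–117.

Hervé L, Ledoux J (2014) Approximating Markov chains and V-geometric ergodicity via weak perturbation theory. *Stochastic Processes and their Applications* 124:613–638.

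Infanger A, Glynn PW (2022) A new truncation algorithm for Markov chain equilibrium distributions with computable error bounds. arXiv:2208.14406.

Johndrow JE, Mattingly JC (2017) Coupling and decoupling to bound an approximating Markov chain. arXiv:1706.02040.

Kalashnikov VV (1994) *Topics on Regenerative Processes* (CRC Press).

Kuntz J, Thomas P, Stan GB, Barahona M (2019) Bounding the stationary distributions of the chemical master equation via mathematical programming. *Journal of Chemical Physics* 151:034109.

Kuntz J, Thomas P, Stan GB, Barahona M (2021) Stationary distributions of continuous-time Markov chains: A review of theory and truncation-based approximations. *SIAM Review* 63:3–64.

Masuyama H (2015) Error bounds for augmented truncations of discrete-time block-monotone Markov chains under geometric drift conditions. *Advances in Applied Probability* 47:83–105.

Medina-Aguayo F, Rudolf D, Schweizer N (2020) Perturbation bounds for Monte Carlo within Metropolis via restricted approximations. *Stochastic Processes and their Applications* 130:2200–2227. arXiv:1809.09547.

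Munsky B, Khammash M (2006) The finite state projection algorithm for the solution of the chemical master equation. *Journal of Chemical Physics* 124:044104.

Ornstein DS (1973) An application of ergodic theory to probability theory. *Annals of Probability* 1:43–58.

Seneta E (1967) Finite approximations to infinite non-negative matrices. *Proceedings of the Cambridge Philosophical Society* 63:983–992.

Thorisson H (2000) *Coupling, Stationarity, and Regeneration* (Springer).

Tweedie RL (1998) Truncation approximations of invariant measures for Markov chains. *Journal of Applied Probability* 35:517–536.

Wolf D (1980) Approximation of the invariant probability measure of an infinite stochastic matrix. *Advances in Applied Probability* 12:710–726.
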